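# On the Limits of Robustness in Consistent Rigid Motion Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Camera motion is commonly estimated from image velocities by minimizing a sum of losses, one per feature. Zhang and Tomasi proved that the loss $|h|^q$, $q\ge1$, of a normalized residual $h$ is consistent under isotropic noise with a finite $q$-th moment, and observed that a smaller $q$ is more robust. We determine how far this can be taken, for fixed losses, non-ambiguous scenes, and features drawn from a density on a bounded image.

Call a loss invariant if rotation enters it only through the derotated velocity. Under a continuity assumption, an invariant loss that is consistent in all scenes under all smooth, bounded isotropic noise must be a mixture of the functions $\operatorname{arccosh}\max(1,|h|/s)$, up to an additive constant. It therefore grows at least logarithmically. At a small fixed accuracy it tolerates only a fraction $O(1/\log V)$ of outliers of length $V$, and the Cauchy loss attains this order. No invariant loss is consistent under all isotropic noise.

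We then construct a loss that is not invariant and escapes both limits. It is bounded in the data, is consistent under every isotropic noise, and tolerates a positive fraction of arbitrary outliers.

## 1 Introduction

Measured image velocities suffer from noise, which affects all features, and from outliers, which affect a few but can be very large. One would like a motion estimator to converge to the true motion as features are added, whatever the law of the noise. One would also like it to be insensitive to outliers.

Zhang and Tomasi [17] obtained the first property for isotropic noise. They project each velocity on a unit vector chosen to eliminate depth, and minimize the sum of the $q$-th powers of these residuals. Their proof uses convexity, so it stops at $q=1$, and it needs a $q$-th moment of the noise. They suggest that convexity can be dropped if more is assumed about the noise, and that the moment condition can be relaxed. They also argue informally that the projection must be normalized.

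This leaves open which losses are consistent in their noise model, and how robust such a loss can be. The usual losses are *invariant*: they depend on the rotation only through the derotated velocity. In the setting of Sections 2 and 4.1 we prove the following.

- An invariant loss that is consistent in all scenes under all smooth, bounded isotropic noise is, at each image point, a function of the normalized residual (Theorem 1). Known bounds on depth do not enlarge this class.
- Among continuous even functions of that residual with a unique minimum at zero, the consistent ones are characterized exactly (Theorem 2). They include $|h|^q$ for every $q>0$ and the Cauchy loss $\log(1+h^2)$. Nothing that grows more slowly than a logarithm is included.
- Among these losses, the best tolerable fraction of outliers of length $V$ has order $1/\log V$, against $V^{-q}$ for the estimators of [17] (Theorem 3). The weakest possible moment condition for almost sure consistency is a logarithmic one (Theorem 4).
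- These limits are caused by invariance. An explicit non-invariant loss is consistent under every isotropic noise and tolerates a positive fraction of outliers of any length (Theorem 5).

Section 2 states the problem and Section 3 reviews earlier work. Section 4 presents the results, and Section 5 applies them to familiar losses. Section 6 concludes. The proofs are in the appendices.

## 2 Problem Statement

The image is a closed rectangle $\Omega\subset\mathbb R^2$. A motion is a pair $\alpha=(t,\omega)$ of vectors in $\mathbb R^3$ with $\|t\|=1$. If the true motion is $\alpha_0=(t_0,\omega_0)$ and the inverse depth is $p(x)$, the velocity measured at $x\in\Omega$ is

$$u=u_0(x)+n,\qquad u_0(x)=p(x)A(x)t_0+B(x)\omega_0, \tag{1}$$

where $n$ is noise and

$$A(x)=\begin{bmatrix}1&0&-x_1\\0&1&-x_2\end{bmatrix},\qquad B(x)=\begin{bmatrix}-x_1x_2&1+x_1^2&-x_2\\-1-x_2^2&x_1x_2&x_1\end{bmatrix}.$$

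Both matrices have rank two. With $a=A(x)t$, let $Q=(a_2,-a_1)^T/\|a\|$, and let $Q=(1,0)^T$ if $a=0$. The normalized residual of [17] and its noise-free value are

$$h(\alpha,x,u)=Q^T(u-B(x)\omega),\qquad b(\alpha,x)=h(\alpha,x,u_0(x)). \tag{2}$$

Thus $h=b+Q^Tn$ and $b(\alpha_0,x)=0$.

A *scene* consists of $\alpha_0$, a probability density for $x$ on $\Omega$, and a bounded positive measurable function $p$. All scenes are assumed *non-ambiguous*: $b(\alpha,x)=0$ almost surely only if $\alpha=(\pm t_0,\omega_0)$.

We observe $m$ independent copies $(x_i,u_i)$ of $(x,u)$. A loss $\ell(\alpha,x,u)$ has empirical risk and true risk

$$R_{emp}(\alpha)=\frac1m\sum_{i=1}^m\ell(\alpha,x_i,u_i),\qquad R(\alpha)=E\,\ell(\alpha,x,u).$$

Let $d(\alpha)$ be the Euclidean distance from $\alpha$ to $\alpha_0$. A loss that is even in $t$ wherever $A(x)t\neq0$ cannot determine the sign of $t$. For such a loss, $d(\alpha)$ denotes the distance to the nearer of $(\pm t_0,\omega_0)$.

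**Definition 1** *A loss* succeeds *at accuracy $\delta$ on a data set if*

$$\inf_{d(\alpha)<\delta}R_{emp}(\alpha)<\inf_{d(\alpha)\ge\delta}R_{emp}(\alpha),$$

*and* fails *if the opposite strict inequality holds. It is* consistent *if, for every $\delta>0$, the probability of success tends to one as $m\to\infty$. It is* strongly consistent *if, for every $\delta>0$, it almost surely succeeds for all large $m$.*

This formulation does not require the minimum to be attained.

**Definition 2** *A loss is* invariant *if $\ell(\alpha,x,u)=L(t,x,u-B(x)\omega)$, where $L$ is a Borel function that is bounded on bounded sets and continuous wherever $A(x)t\ne0$.*

With an invariant loss, adding a rotational field $B(x)\omega'$ to the data adds $\omega'$ to the estimate. The class contains the losses of [17], the loss $\|A(x)t\|^2h^2$ of Bruss and Horn [3], and least squares with depths constrained to an interval.

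## 3 Previous Work

### 3.1 Motion from Noisy Velocities

The closest work is [17], from which we take the model, the residual and the noise assumptions. It allows unbounded images and feature distributions without a density, which we do not.

Jaegle, Phillips and Daniilidis [9] make the same residual more robust by data-dependent weights, and by a smoothed truncated quadratic loss. Their evaluation is experimental. Vedaldi, Guidi and Soatto [12] show that a bound on depth makes the least-squares error continuous. For Gaussian noise, Endoh, Toriu and Tagawa [7] improve on the variance of maximum likelihood, and Zeng et al. [16] give a $\sqrt m$-consistent two-view estimator. We know of no earlier necessary condition on the loss in the model of [17].

### 3.2 Non-Convex Losses

For location on the line, Freedman and Diaconis [8] showed that non-convex losses, including the Cauchy loss, can be inconsistent under symmetric noise. Mizera [11] studies how unimodality and tuning constants affect this. In our problem $Q^Tn$ need not be unimodal, but it is a scale mixture of arcsine laws. This extra structure is what saves the Cauchy loss.

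Zamar [14, 15] studied consistency and bias for M-estimators in orthogonal regression, where robustness calls for a bounded loss. The same need arises here, because the direction of projection is a parameter. General characterizations of consistent losses in regression models are given in [6].

### 3.3 Tools

Several ingredients of the proofs are classical. We use Wald's compactness argument [13], a uniqueness theorem for circular means from Courant and Hilbert [5], and a theorem of Kesten [10] on sums with infinite mean. We include short proofs of the forms we need.

The function $\operatorname{arccosh}\max(1,|h|/s)$ is the Green function of the complement of $[-s,s]$. Mixtures of such functions occur in weighted potential theory [4]. The construction in Section 4.4 was guided by Ásgeirsson's mean value theorem [1], although its proof does not use that theorem.

## 4 Consistency and Robustness

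### 4.1 Noise model

The noise is *isotropic* if its conditional law given $x$ is invariant under rotations. This law may vary with $x$.

We say that *small noise is nonvanishing* if $P(\|n\|<\eta\mid x)>0$ almost surely, for every $\eta>0$. This is slightly weaker than the corresponding assumption in [17].

The noise is *smooth* if it is independent of $x$ and has a radial, compactly supported $C^\infty$ density that is positive at the origin. Smooth noise satisfies all the noise assumptions of [17].

### 4.2 The consistent invariant losses

Put $g(y)=\operatorname{arccosh}\max(1,|y|)$.

**Definition 3** *A* mixture *is a finite-valued function of the form*

$$f(h)=\int_{(0,\infty)}g(h/s)\,\mu(ds), \tag{3}$$

*where $\mu$ is a nonnegative measure. A* penalty *is a continuous even function with $f(0)=0$ and $f(h)>0$ for $h\neq0$.*

A mixture is even, continuous, and nondecreasing in $|h|$. Since $g(y)\ge\log_+|y|$, a nonzero mixture satisfies

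$$\liminf_{|h|\to\infty}\frac{f(h)}{\log|h|}>0. \tag{4}$$

**Theorem 1** *Let $I\subset(0,\infty)$ be a nonempty open interval. Suppose that an invariant loss $\ell$ is consistent under every smooth noise, in every scene whose inverse depths lie in $I$. Then for each $x\in\Omega$ there are a constant $c_x$ and a mixture $f_x$ such that*

$$\ell(\alpha,x,u)=c_x+f_x(h(\alpha,x,u))\qquad\text{whenever }A(x)t\ne0. \tag{5}$$

*Moreover, $f_x\ne0$ for a dense set of $x$. In particular, $\ell$ is unbounded in $u$.*

*Proof.* See Appendix B. □

The normalization advocated in [17] is therefore forced. A consistent invariant loss may depend on image position. It cannot use a weight that depends on $t$, nor the component of the derotated velocity along $A(x)t$.

For losses $f(h)$ there is a converse. It is expressed through the circular average

$$F(r)=\frac1{2\pi}\int_0^{2\pi}f(r\cos\theta)\,d\theta .$$

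**Theorem 2** *Let $f$ be a penalty.*

*(a) $f$ is a mixture if and only if $F(r)$ is a convex function of $\log r$.*

*(b) If $f$ is a mixture, the loss $f(h)$ is strongly consistent in every scene, under every isotropic noise for which small noise is nonvanishing and $Ef(\|n\|)<\infty$.*

*(c) If $f$ is not a mixture, there is a smooth noise under which, in every scene, $\alpha_0$ is a strict local maximum of $R$ and the loss $f(h)$ is inconsistent.*

*Proof.* See Appendix C. □

### 4.3 Outliers and heavy tails

We next measure the cost of the growth in (4).

**Definition 4** *Fix a scene, a noise law and an accuracy $\delta$. A loss* tolerates *a fraction $\epsilon\in[0,1)$ of outliers of length $V$ if, almost surely for all large $m$, it succeeds on every data set obtained by replacing at most $\epsilon m$ measurements by pairs $(x,u)$ with $x\in\Omega$ and $\|u\|\le V$. Let $\epsilon^*(V)$ be the supremum of such $\epsilon$, or zero if there is none. We allow $V=\infty$.*

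**Theorem 3** *Fix a scene and a smooth noise. There is $\delta_0>0$ such that the following hold at every accuracy $\delta\le\delta_0$.*

*(a) Every loss satisfying the hypothesis of Theorem 1 has $\epsilon^*(V)=O(1/\log V)$ as $V\to\infty$. For every $m$, one sufficiently long outlier can make it fail.*

*(b) There are constants $C$ and $K$, depending only on the scene and the noise, such that*

$$\epsilon^*(V)\le \frac{C}{\log (V/(8K))}\qquad(V>8K)$$

*for every loss $f(h)$ in which $f$ is both a penalty and a mixture.*

*(c) As $V\to\infty$, $\epsilon^*(V)$ has exact order $1/\log V$ for $\log(1+h^2)$, and exact order $V^{-q}$ for $|h|^q$, $q>0$.*

*Proof.* See Appendix D. □

The constants in (b) do not depend on $f$. Tuning $f$ to a known bound on the outliers therefore cannot improve the order $1/\log V$.

Heavy tails cause a similar failure without an adversary.

**Theorem 4** *(a) Every invariant loss is inconsistent in some scene, under some isotropic noise that is independent of $x$ and for which small noise is nonvanishing.*

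*In (b) and (c), let $f$ be a penalty and a mixture, let the scene be arbitrary, and let the noise be isotropic and independent of $x$.*

*(b) If $E\log(1+\|n\|)=\infty$, then $f(h)$ is not strongly consistent. If $P(\log\|n\|>s)\sim s^{-\beta}$ as $s\to\infty$, with $0<\beta<1$, it is not consistent.*

*(c) If $f(2h)=O(f(h))$ as $h\to\infty$ and $Ef(\|n\|)=\infty$, then $f(h)$ is not strongly consistent.*

*Proof.* See Appendix E. □

Suppose that the noise is isotropic and independent of $x$, and that small noise is nonvanishing. By Theorems 2 and 4, $|h|^q$ is strongly consistent exactly when $E\|n\|^q<\infty$. The Cauchy loss is strongly consistent exactly when $E\log(1+\|n\|)<\infty$, and no penalty that is a mixture needs less.

### 4.4 A bounded consistent loss

To obtain a bounded loss from $g(h/s)$, one can let the scale $s$ grow with the measured velocity. This gives up invariance. It also calls for a correction in the numerator, so that the true motion still minimizes the risk. Let $z$ be a standard Gaussian vector in the plane, and define

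$$\ell_*(\alpha,x,u)=E_z\;g\!\left(\frac{Q^T(u-z)+3\,h(\alpha,x,u)}{2\,\|u-z\|}\right). \tag{6}$$

This loss vanishes when $h=0$. For a very long velocity, the argument of $g$ is close to $2Q^Tu/\|u\|$, so the measurement is judged by its direction alone.

**Theorem 5** *For all $\alpha$, $x$ and $u$,*

$$0\le\ell_*(\alpha,x,u)\le\log\bigl(10+6\|B(x)\omega\|\bigr). \tag{7}$$

*In every scene and under every isotropic noise,*

$$R(\alpha)-R(\alpha_0)=E\,g\!\left(\frac{Q^Ty+3\,b(\alpha,x)}{2\|y\|}\right),\qquad y=u_0(x)+2n-z, \tag{8}$$

*where $z$ is independent of $(x,n)$. The loss $\ell_*$ is strongly consistent, and $\epsilon^*(\infty)>0$ at every accuracy.*

*Proof.* See Appendix F. □

No moment is assumed, and small noise may vanish. The tolerated fraction depends on the scene, the noise and the accuracy, but the loss depends on none of them.

The key is the exact identity (8). If $b=0$, the argument of $g$ is at most $1/2$ in absolute value, so the integrand vanishes. If $b\ne0$, the integrand is positive whenever $\|y\|<|b|$.

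## 5 Examples

We apply the theorems to losses in common use. All tuning constants are fixed.

### 5.1 Consistent losses

If $f(e^\lambda)$ is convex in $\lambda$, then so is $F(e^\lambda)$, which is an average of its translates. Theorem 2(b) therefore covers every convex penalty, every power $|h|^q$ with $q>0$, and the Cauchy loss at every scale. The powers $0<q<1$ need no assumption on the noise beyond those made for $q\ge1$.

Up to scale, the members of Barron's family [2] with shape parameter $a\in(0,2]$ are $(1+h^2)^{a/2}-1$. They pass the same test, because $\log(1+e^{2\lambda})$ is convex. The member $a=0$ is the Cauchy loss, and the members with $a<0$ are bounded. The threshold for consistency under all smooth noise is thus exactly $a=0$.

### 5.2 Inconsistent losses

By (4), a bounded penalty is not a mixture. Theorem 2(c) therefore applies to the Tukey, Geman–McClure, Welsch and truncated quadratic losses. Its proof also covers the outlier count $f(h)=1_{\{|h|>1\}}$, as noted in Appendix C.

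The outlier count shows the mechanism. If $n$ is uniform on a circle of radius $r>1$, a feature with offset $|b|<\min(1,r-1)$ is accepted with probability

$$\frac1\pi\left(\arcsin\frac{1+b}{r}+\arcsin\frac{1-b}{r}\right).$$

This is smallest at $b=0$, so slightly wrong motions collect more inliers than the true one.

Some ring-like excess in the noise is needed for this effect. If the density is nonincreasing in $\|n\|$, then $Q^Tn$ is unimodal, and the true motion minimizes the risk of every penalty that is nondecreasing in $|h|$.

### 5.3 Depth constraints

Let $J\subset[0,\infty)$ be a closed interval or half-line with nonempty interior. Least squares with inverse depths constrained to $J$ has

$$L(t,x,v)=\min_{p\in J}\|v-pA(x)t\|^2.$$

This function varies along $A(x)t$, so it is not of the form (5). By Theorem 1 it is inconsistent under some smooth noise, in a scene that obeys the constraint. This includes the constraint $p\geq0$.

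## 6 Conclusion

For invariant losses, consistency under smooth isotropic noise forces the residual of Zhang and Tomasi and forces at least logarithmic growth. Their powers can be replaced by the Cauchy loss. This raises the tolerable fraction of outliers from order $V^{-q}$ to order $1/\log V$, and no invariant loss with the same consistency guarantee does better. The loss (6) shows that the barrier disappears when invariance is abandoned.

These results concern global minimization of a fixed loss. They do not cover scales or weights estimated from the whole sample. We have not studied the efficiency of (6) or the cost of minimizing it, and we report no experiments.

## A Preliminary Lemmas

Infima of Borel losses over Borel sets of motions are universally measurable, so the expectations below are well defined.

We first record a geometric fact. With $\bar x=(x_1,x_2,1)^T$, we have $B(x)\nu=A(x)(\nu\times\bar x)$ and $\det(A(x)a,A(x)a')=\bar x^T(a\times a')$. Hence

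$$\det(A(x)t,B(x)\nu)=(\bar x^Tt)(\bar x^T\nu)-\|\bar x\|^2\,t^T\nu. \tag{9}$$

For $t,\nu\ne0$ this polynomial is not identically zero. Indeed, as a quadratic form in $\bar x$ it has trace $-2t^T\nu$, and when $t^T\nu=0$ it is a product of two nonzero linear forms.

Call a loss *coercive* if it is a nonnegative Borel function of $(Q,h,u)$ that, for each $u$, is continuous in $(Q,h)$ and tends to infinity with $|h|$, uniformly in $Q$.

**Lemma 1** *Let $\ell$ be coercive.*

*(i) If $R>\gamma$ on a closed set $Z$ of motions, there are $T,\Delta>0$ such that, almost surely,*

$$\liminf_{m\to\infty}\ \inf_{\alpha\in Z}\frac1m\sum_i\min\{\ell(\alpha,x_i,u_i),T\}\ge\gamma+\Delta .$$

*(ii) Suppose that $R(\alpha)>R(\alpha_0)$ whenever $d(\alpha)>0$. Then $\ell$ is strongly consistent. For each $\delta$ there are $T,\Delta>0$ such that $\epsilon^*(V)\ge\Delta/(T+H_V)$ for all $V$, where $H_V$ is the supremum of $\ell(\alpha_0,x,u)$ over $x\in\Omega$ and $\|u\|\le V$.*

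*Proof.* (i) Compactify the space of rotations by adding a point at infinity for each unit direction $\nu$. At a finite point $\alpha$ the loss is almost surely continuous, since $A(x)t=0$ for at most one $x$. At an infinite point $(t,\nu)$, (9) shows that almost surely $A(x)t\neq0$ and $Q^TB(x)\nu\ne0$. The loss therefore tends to infinity there.

For a point $\zeta$ in the closure of $Z$, let $\ell_{\zeta,j}$ be the infimum of $\min(\ell,j)$ over the motions in the $1/j$-neighborhood of $\zeta$. By monotone convergence, $E\ell_{\zeta,j}>\gamma$ for some $j$. Finitely many of these neighborhoods cover the closure of $Z$. Apply the strong law to each of the corresponding functions, and take $T$ to be the largest $j$.

(ii) Use (i) with $Z=\{d\ge\delta\}$ and $\gamma=R(\alpha_0)$. After any replacement of at most $\epsilon m$ measurements,

$$\inf_ZR_{emp}\ge\gamma+\Delta-\epsilon T-o(1),\qquad R_{emp}(\alpha_0)\le\gamma+\epsilon H_V+o(1).$$

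The $o(1)$ terms depend only on the original sample. So the loss eventually succeeds if $\epsilon(T+H_V)<\Delta$. With no replacements this is strong consistency. □

**Lemma 2** *Let $\ell$ be invariant and the noise smooth. If $R(\alpha_1)<R(\alpha_0)$ for some $\alpha_1$, then $\ell$ is inconsistent.*

*Proof.* The loss is bounded near $\alpha_0$ and almost surely continuous there. By dominated convergence, $E\inf_{d(\alpha)<\delta}\ell\to R(\alpha_0)$ as $\delta\to0$. Choose $\delta$ for which this expectation exceeds $R(\alpha_1)$. By the strong law, the loss almost surely fails for all large $m$. □

In the next lemma, $\theta$ and $\varphi$ are independent uniform angles.

**Lemma 3** *For real $a$ and $s>0$,*

$$E\log|a+s\cos\varphi|=\log(s/2)+g(a/s). \tag{10}$$

*If $f$ is the mixture (3) and $r\geq0$, then*

$$F(r)=\int\log_+(r/s)\,\mu(ds),\qquad Ef(b+r\cos\theta)=F(r)+\int D(b,r,s)\,\mu(ds), \tag{11}$$

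*where*

$$D(b,r,s)=E\,g\!\left(\frac{b+\min(r,s)\cos\theta}{\max(r,s)}\right)\ge0 .$$

*We have $D>0$ exactly when $|b|>|r-s|$. For $r>0$ we have $D\le g(1+|b|/r)$.*

*Proof.* For $\zeta=e^{i\varphi}$,

$$|a+s\cos\varphi|=(s/2)\,|\zeta^2+2(a/s)\zeta+1|.$$

The roots of the quadratic have moduli $e^{\pm g(a/s)}$, so Jensen's formula gives (10).

For $r>0$, evaluate $E\log|b+r\cos\theta+s\cos\varphi|$ by (10) in two ways. First integrate over $\varphi$. Alternatively, first integrate over the angle with the larger coefficient. This gives

$$\log(s/2)+E\,g\bigl((b+r\cos\theta)/s\bigr)=\log(\max(r,s)/2)+D(b,r,s).$$

For $r=0$ this identity is immediate. The assertions about $D$ follow from its definition, and in particular $D(0,r,s)=0$. Integrating against $\mu$ gives (11). □

Since $\log_+|y|\le g(y)\le\log_+(2|y|)$, every mixture satisfies

$$F(|h|)\le f(h)\le F(2|h|). \tag{12}$$

**Lemma 4** *Let $f$ be continuous and even, and put $\Phi(\lambda)=F(e^\lambda)$. For a smooth noise density $k$, put $U_k(b)=\int f(b+n_1)k(n)\,dn$.*

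*(i) $F$ determines $f$.*

*(ii) If $\Phi$ is not convex, then $U_k$ has a strict local maximum at $0$ for some $k$.*

*(iii) If $\Phi$ is convex and $f(0)=0$, then $f$ is a mixture.*

*Proof.* (i) Let $\xi$ be uniform on the sphere of radius $a$ in $\mathbb R^3$. Then $(\xi_1,\xi_2)$ is isotropic and $\xi_1$ is uniform on $[-a,a]$. Thus

$$\frac1a\int_0^af(h)\,dh=EF(\|(\xi_1,\xi_2)\|)$$

for every $a>0$, which determines $f$.

(ii) The function $U_k$ is smooth and even. Since $\int\partial_2^2k\,dn_2=0$ and $\nabla^2k$ is radial,

$$U_k''(0)=\int f(n_1)\nabla^2k(n)\,dn=\int F(\|n\|)\nabla^2k(n)\,dn.$$

If $\Phi$ is not convex, there is a nonnegative $\kappa\in C_c^\infty(\mathbb R)$ with $\int\Phi\kappa''<0$. For $k(n)=\kappa(\log\|n\|)$, the displayed integral equals $2\pi\int\Phi\kappa''$. Add a small multiple of any smooth noise density to $k$, and normalize. The result is a smooth noise density with $U_k''(0)<0$.

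(iii) A convex function with limit $0$ at $-\infty$ satisfies $\Phi(\lambda)=\int(\lambda-\sigma)_+\,\Phi''(d\sigma)$. Let $\mu$ be the image of the measure $\Phi''$ under $\sigma\mapsto e^\sigma$. The integral (3) is at most $F(2|h|)$, so it defines a mixture. By (11) this mixture has circular average $F$, and by (i) it equals $f$. □

## B Proof of Theorem 1

Consistency forces certain averages of the loss to be smallest at the true flow. As depth varies, the true flow sweeps out a segment. The following lemma [5] turns information on this segment into information on the whole plane.

**Lemma 5** *Let $\psi$ be continuous on $\mathbb R^2$. If its mean vanishes on every circle centered on an open segment of the $v_1$-axis, then $\psi$ is odd in $v_2$.*

*Proof.* The hypothesis is equivalent to

$$\int\psi(v)\,\chi\bigl(\|v-(a,0)\|^2\bigr)\,dv=0$$

for all $(a,0)$ in the segment and all smooth $\chi$ on $[0,\infty)$ that vanish for large arguments. Differentiate in $a$. Every such $\chi$ is the derivative of another, so $v_1\psi$ also satisfies the hypothesis. By induction, so does $P(v_1)\psi$ for every polynomial $P$.

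On any one of the circles, the even part of $\psi$ is a continuous function of $v_1$ that is orthogonal to all polynomials. It therefore vanishes. The circles cover the plane. □

*Proof of Theorem 1.* Fix $x^0\in\Omega$, and write $A=A(x^0)$ and $L_t(v)=L(t,x^0,v)$. A *kernel* will mean a nonnegative radial function in $C_c^\infty(\mathbb R^2)$.

*Step 1: We construct non-ambiguous scenes concentrated near $x^0$.*

Take any $t_0$, any $p_0\in I$, and $\omega_0=0$. Let $x$ be uniform on the part of $\Omega$ within distance $\eta$ of $x^0$, and put $p(x)=p_0+\eta e^{x_1}$. For small $\eta>0$ the inverse depths lie in $I$.

If $b(\alpha,x)=0$ almost surely, then on an open set

$$p(x)\,\bar x^T(t\times t_0)=\det(A(x)t,B(x)\omega).$$

The function $p$ is not rational, so $t\times t_0=0$. Then $\omega=0$ by (9). The scene is therefore non-ambiguous.

*Step 2: We turn consistency into an inequality at the single point $x^0$.*

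Suppose that $At\ne0$ and $At_0\ne0$. Given $v\in\mathbb R^2$, choose $\omega$ with $p_0At_0-B(x^0)\omega=v$. In the scene of Step 1 with smooth noise density $k$, Lemma 2 gives $R(t,\omega)\ge R(t_0,0)$. Letting $\eta\to0$, we obtain

$$(L_t*k)(v)\ge(L_{t_0}*k)(p_0At_0). \tag{13}$$

This extends to every kernel $k$: add a small multiple of a smooth noise density, normalize, and pass to the limit.

*Step 3: We show that $L_{t_0}$ is an even function of the normalized residual.*

Use orthonormal coordinates with $v_1$ along $At_0$ and $v_2=Q^Tv$. Let $G=L_{t_0}*k$ for a kernel $k$. The convolution of $k$ with the uniform measure on a circle about the origin is again a kernel.

Apply (13) to that kernel, with $t=t_0$. It says that the mean of $G$ over a circle of fixed radius is minimized at every center $p_0At_0$, $p_0\in I$. So the means of $\partial_1G$ and $\partial_2G$ vanish on all circles with these centers. By Lemma 5, both derivatives are odd in $v_2$.

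Since $\partial_2G$ is odd, $G$ is even in $v_2$. Then $\partial_1G$ is both even and odd, so it is zero. Letting $k$ run through an approximate identity gives $L_{t_0}(v)=f^{t_0}(Q^Tv)$, with $f^{t_0}$ continuous and even.

*Step 4: We show that this function does not depend on $t_0$, and identify it.*

Taking $v=0$ in (13) gives

$$\int f^t(n_1)k(n)\,dn\ge\int f^{t_0}(n_1)k(n)\,dn.$$

Exchanging $t$ and $t_0$ gives equality, for every kernel. The two functions thus have the same circular average, and they coincide by Lemma 4(i). Call the common function $f$.

Now (13) says that $U_k(b)\ge U_k(0)$ for all $b$ and $k$. By Lemma 4(ii) and (iii), $f-f(0)$ is a mixture. This proves (5).

*Step 5: We show that $f_x$ cannot vanish for all $x$ in a disc.*

Suppose that it does. Take a scene from Step 1 supported in that disc, with $t_0=(1,0,0)^T$. For small $\delta$, we have $A(x)t\ne0$ on $\Omega$ whenever $d(\alpha)<2\delta$. By (5), $R_{emp}$ is constant on this set of motions. The loss then never succeeds at accuracy $\delta$, contrary to the hypothesis. Unboundedness follows from (4). □

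## C Proof of Theorem 2

Part (a) follows from (11) and Lemma 4(iii).

For (b), condition on $x$ and $\|n\|$. By isotropy, $Q^Tn$ has the law of $\|n\|\cos\theta$. By (11) and (12), $R(\alpha_0)=EF(\|n\|)<\infty$ and

$$R(\alpha)-R(\alpha_0)=E\int D\bigl(b(\alpha,x),\|n\|,s\bigr)\,\mu(ds). \tag{14}$$

Let $d(\alpha)>0$. Then $b\ne0$ with positive probability. Since small noise is nonvanishing, $\|n\|<|b|$ with positive probability. On that event $D>0$ for all $s<|b|$, and $\mu((0,|b|))>0$ because $f(b)>0$. Thus (14) is positive. The loss is coercive by (4), so Lemma 1(ii) applies.

For (c), take $k$ from Lemma 4(ii). There is $b_0>0$ with $U_k(b)<U_k(0)$ for $0<|b|<b_0$. Since $Q^TA(x)t=0$,

$$b(\alpha,x)=Q^T\bigl(p(x)A(x)(t_0\mp t)+B(x)(\omega_0-\omega)\bigr).$$

In any scene, therefore, $|b|\le C\,d(\alpha)$ for some $C$, uniformly in $x$. By non-ambiguity,

$$R(\alpha)=EU_k(b(\alpha,x))<R(\alpha_0)\qquad\text{for }0<d(\alpha)<b_0/C.$$

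Lemma 2 gives inconsistency. □

The argument for (c) also applies to $f=1_{\{|h|>1\}}$. Its $\Phi$ is continuous, bounded and nonconstant, hence not convex. The proof of Lemma 4(ii) is unchanged. The proof of Lemma 2 needs only almost sure continuity at $\alpha_0$, which holds because the noise has a density.

## D Proof of Theorem 3

We begin with notation that is also used in Appendix E.

Choose an open disc $W\subset\Omega$ of positive probability whose closure contains no zero of $A(x)t_0$. Choose $\delta_0$ so that, for $x\in W$ and $\alpha$ in $\mathcal B=\{d<\delta_0\}$, the vector $A(x)t$ is nonzero and its line is within $15^\circ$ of the line of $A(x)t_0$.

Call a vector $v$ *transversal* at $x\in W$ if its line makes an angle of at least $45^\circ$ with the line of $A(x)t_0$. Then

$$|Q^Tv|\ge\|v\|/2\qquad(\alpha\in\mathcal B). \tag{15}$$

Let $\mathcal B'$ be the union of $\mathcal B$ and the motions with $\omega=0$. Choose $K\ge2$ to bound $\|B(x)\omega\|$ and $\|u_0(x)-B(x)\omega\|$ on $\mathcal B'\times\Omega$. In particular, $|b|\le K$ there.

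For any measurement $(x,u)$ with $u\ne0$, there is a motion $\alpha_1=(t_1,0)$ such that $A(x)t_1$ is a nonzero multiple of $u$. Then $h(\alpha_1,x,u)=0$, and we say that $\alpha_1$ *fits* the measurement. To prove failure at every accuracy $\delta\le\delta_0$, it suffices to show that $R_{emp}(\alpha_1)<\inf_{\mathcal B}R_{emp}$.

*Proof of Theorem 3.* Enlarge $K$ so that $\|n\|\le K$.

(a) By Theorem 1, there is $x^*\in W$ with $f_{x^*}\ne0$. Replace the last $N$ measurements by copies of $(x^*,u^*)$, where $u^*$ has a fixed transversal direction and length $V\ge4K$. Let $\alpha_1$ fit this pair. It can be chosen independently of $V$.

By (15), each outlier has $|h|\ge V/2-K\ge V/4$ on $\mathcal B$. It therefore costs at least $f_{x^*}(V/4)$ more on $\mathcal B$ than at $\alpha_1$. The losses of the remaining measurements are bounded in absolute value on $\mathcal B'$ by a constant $C_0$. The loss thus fails if $Nf_{x^*}(V/4)>2C_0m$, and so

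$$\epsilon^*(V)\le \frac{2C_0}{f_{x^*}(V/4)}. \tag{16}$$

Both assertions follow from (4), the second with $N=1$.

(b) Use the same outliers, with a fixed $x^*\in W$ and $N=\lfloor\epsilon m\rfloor$. Put $M=\mu((0,2K])$, which is finite and positive. Each outlier costs nothing at $\alpha_1$. On $\mathcal B$ it costs at least

$$f(V/4)\ge M\log(V/(8K)).$$

Since $|b|\le K$ and $\|n\|\le K$, Lemma 3 gives $D=0$ for $s>2K$. By (14),

$$R(\alpha_1)-R(\alpha_0)\le CM,\qquad C=E\,g(1+K/\|n\|).$$

The constant $C$ is finite because the noise density is bounded.

Apply Lemma 1(i) with $Z$ the set of all motions and any $\gamma<R(\alpha_0)$. It shows that the average loss of the first $m-N$ measurements is at least $R(\alpha_0)-o(1)$, uniformly in $\alpha$. At $\alpha_1$ this average tends to $R(\alpha_1)$. The loss therefore fails for all large $m$ if $\epsilon M\log(V/(8K))>CM$. The factor $M$ cancels.

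(c) These penalties are mixtures by Section 5.1. By Appendix C they satisfy the hypothesis of Lemma 1(ii), so $\epsilon^*(V)\ge\Delta/(T+f(V+K))$. Together with (16), this gives the stated orders. □

## E Proof of Theorem 4

In each case we show that one measurement can outweigh all the others. We need the following form of Kesten's theorem [10].

**Lemma 6** *Let $Y_i\ge1$ be independent and identically distributed with infinite mean, and put $S_m=Y_1+\dots+Y_m$. For each $J>0$, almost surely $Y_m>JS_{m-1}$ for infinitely many $m$.*

*Proof.* Let $G(s)=P(Y_1>s)$ and $H(s)=E\min(Y_1,s)=\int_0^sG$. The function $H$ is concave and unbounded. For $m\ge2$, write $s=JS_{m-1}$ and put

$$Z_m=\log H\bigl(s+J\min(Y_m,s)\bigr)-\log H(s).$$

By concavity, $0\le Z_m\le JG(s)\min(Y_m,s)/H(s)$. So the conditional mean of $Z_m$ given the past is at most $JG(JS_{m-1})$.

Consider the event that $Y_m\le JS_{m-1}$ for all large $m$. On it, $\sum G(JS_{m-1})<\infty$ almost surely, by the conditional Borel–Cantelli lemma. A nonnegative adapted series converges almost surely where its series of conditional means does. Hence $\sum Z_m<\infty$ on this event.

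But on this event the tail of $\sum Z_m$ telescopes, and it diverges because $\log H(JS_m)\to\infty$. The event therefore has probability zero. □

*Proof of Theorem 4.* We use the notation of Appendix D, without the bound on $\|n\|$. Write each $n_i$ as its length times an independent uniform direction. Call index $i$ *good* if $x_i\in W$ and this direction is transversal. These events are independent, have a common probability $\pi_0>0$, and are independent of the lengths. By (15), a good index has $|h|\ge\|n_i\|/2-K$ on $\mathcal B$.

*Step 1: We prove (a) with a noise law that takes rapidly increasing lengths.*

We may assume that the hypothesis of Theorem 1 holds, since otherwise a smooth noise suffices. Take a scene with $x$ uniform on $\Omega$ and with depths as in Step 1 of Appendix B.

For each $r$, the value $f_x(r)$ is continuous in $x\in W$. So $f_x\ne0$ throughout some closed disc $W'\subset W$. By monotonicity and compactness, $f_x(r)\to\infty$ uniformly on $W'$.

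Let $\Psi(r)$ bound $|\ell|$ on $\mathcal B'$ for measurements with $\|n\|\le r$. Put $r_1=0$, and for $l\geq2$ choose increasing radii $r_l>2K$ with

$$\inf_{x\in W'}f_x(r_l/2-K)>2^{l+1}\Psi(r_{l-1}).$$

Let $\|n\|=r_l$ with probability $2^{-l}$. Small noise is nonvanishing because $r_1=0$.

For $m=2^l$, the probability that exactly one length is at least $r_l$ tends to $2e^{-2}$. With a fixed positive conditional probability, that index is good and its position lies in $W'$. A motion that fits this measurement then has smaller empirical risk than the infimum over $\mathcal B$. Hence the loss is inconsistent.

*Step 2: For (b) and (c), we show that a dominant good index causes failure.*

In case (b) put $Y_i=\log(2\|n_i\|+2K)$. In case (c) put $Y_i=1+f(\|n_i\|+K)$. We claim that for some $J\ge2$ and all large $m$, the loss fails whenever a good index $j$ satisfies

$$Y_j>J\sum_{i\ne j}Y_i. \tag{17}$$

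Since $Y_i\ge1$, (17) forces $\|n_j\|$ to be large when $m$ is large. Let $\alpha_1$ fit measurement $j$.

In case (c), the total loss at $\alpha_1$ is at most $Y_j/J$. On $\mathcal B$ it is at least $f(\|n_j\|/2-K)$. By the doubling condition, this is at least $cY_j$ for a constant $c>0$. It suffices to take $J>1/c$.

In case (b), put $\lambda=Y_j/2$. For large $m$ we have $\|n_j\|/2-K\ge e^\lambda$. By (12), the total loss on $\mathcal B$ is at least $\Phi(\lambda)$.

For $i\ne j$ we have $Y_i\le\lambda$. By (12) and convexity, the loss of measurement $i$ at $\alpha_1$ is at most

$$\Phi(Y_i)\le\Phi(0)+(Y_i/\lambda)\Phi(\lambda).$$

Since $m-1\le\sum_{i\ne j}Y_i<2\lambda/J$, the total loss at $\alpha_1$ is at most

$$\frac2J\bigl(\lambda\Phi(0)+\Phi(\lambda)\bigr).$$

By (11), $\Phi(\lambda)\ge c\lambda$ for some $c>0$ and all large $\lambda$. The displayed quantity is therefore less than $\Phi(\lambda)$ if $J$ is large. This proves the claim.

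*Step 3: We show that dominant good indices occur.*

Under either infinite-moment assumption, $EY_1=\infty$. By Lemma 6, (17) holds with $j=m$ for infinitely many $m$. Conditionally on the lengths, infinitely many of these indices are almost surely good. This rules out strong consistency in (b) and (c).

Finally, under the tail assumption in (b), $P(Y_1>s)\sim s^{-\beta}$. Put $a_m=Nm^{1/\beta}$ for a constant $N$. Then

$$P\Bigl(\sum_{i\ne j}Y_i>a_m\Bigr)\le mE\min(1,Y_1/a_m)\longrightarrow\frac{N^{-\beta}}{1-\beta}.$$

Choose $N$ so that this limit is below $1/2$. For each $j$, consider the event that $j$ is good, $Y_j>Ja_m$, and $\sum_{i\ne j}Y_i\le a_m$. These $m$ events are disjoint, and each implies (17). For large $m$ their total probability is at least

$$\tfrac12\pi_0\,mP(Y_1>Ja_m)\longrightarrow\tfrac12\pi_0(JN)^{-\beta}>0.$$

So the loss is not consistent. □

## F Proof of Theorem 5

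*Step 1: We prove the bound (7) and coercivity.*

Put $a=\|B(x)\omega\|$. Since $|h|\le\|u-z\|+\|z\|+a$ and $g(y)\le\log_+(2|y|)$, the integrand in (6) is at most

$$\log\left(4+\frac{3(\|z\|+a)}{\|u-z\|}\right).$$

Splitting each expectation at $\|u-z\|=1$ gives

$$E\frac1{\|u-z\|}\le2,\qquad E\frac{\|z\|}{\|u-z\|}\le\sqrt{\pi/2}+e^{-1/2}<2.$$

Jensen's inequality now yields (7).

For fixed $u$, dominated convergence shows that $\ell_*$ is continuous in $(Q,h)$. The argument of $g$ has absolute value at least $3|h|/(2\|u-z\|)-1/2$. By Fatou's lemma, $\ell_*\to\infty$ as $|h|\to\infty$, uniformly in $Q$. Thus $\ell_*$ is coercive. It is also even in $t$.

*Step 2: We prove the identity (8).*

Identify $\mathbb R^2$ with $\mathbb C$, keeping $Q^T$ for the real inner product with $Q$. Condition on $x$ and $\|n\|$, and put $w=u_0(x)-z$. Then

$$u-z=w+n,\qquad y=w+2n,\qquad h=b+Q^Tn.$$

Let $\varphi$ be an independent uniform angle. Apply (10) with $s=2\|u-z\|$. It shows that $E\ell_*+E\log\|w+n\|$ equals

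$$E\log\bigl|Q^T(w+n)+3h+2Q^T\bigl(e^{i\varphi}(w+n)\bigr)\bigr|.$$

Substituting for $h$, this is

$$E\log\bigl|3b+Q^T\bigl((1+2e^{i\varphi})w+(4+2e^{i\varphi})n\bigr)\bigr|.$$

The constants in (6) were chosen so that

$$|4+2e^{i\varphi}|=|2(1+2e^{i\varphi})|.$$

Given $w$ and $\varphi$, isotropy therefore allows us to replace $(4+2e^{i\varphi})n$ by $2(1+2e^{i\varphi})n$. Using (10) once more, the expectation becomes

$$E\log\bigl|3b+Q^Ty+2Q^T(e^{i\varphi}y)\bigr|=E\log\|y\|+E\,g\!\left(\frac{Q^Ty+3b}{2\|y\|}\right).$$

These changes in the order of integration are justified because the logarithms have integrable positive parts. Both $E\log\|w+n\|$ and $E\log\|y\|$ are finite, since $z$ is Gaussian and $\|n\|$ is fixed. Neither depends on $\alpha$.

At $\alpha_0$ we have $b=0$, and the last term vanishes. Subtract the identity at $\alpha_0$ from the identity at $\alpha$, and then integrate over $x$ and $\|n\|$. Since $\ell_*$ is bounded for each $\alpha$, this proves (8) without any moment assumption.

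*Step 3: We deduce consistency and tolerance of outliers.*

If $d(\alpha)>0$, then $b\ne0$ with positive probability. Given $x$ and $n$, the vector $y$ has an everywhere positive density. So $0<\|y\|<|b|$ with positive probability. On this event,

$$\frac{|Q^Ty+3b|}{2\|y\|}\ge\frac{3|b|-\|y\|}{2\|y\|}>1.$$

By (8), $R(\alpha)>R(\alpha_0)$. By (7), $H_\infty$ is finite. Lemma 1(ii) gives strong consistency and $\epsilon^*(\infty)>0$. □
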